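\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Emp}{\widehat{\mathbb{E}}}
\newcommand{\Cond}{\widetilde{\mathbb{E}}}
\newcommand{\convdist}{\stackrel{d}{\to}}
\newcommand{\inprod}[2]{\langle #1, #2\rangle}

\title{A short proof of asymptotic normality for semi-parametric\\
$Z$-estimators based on adaptively collected data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Khamaru and Wainwright showed that a reweighted $Z$-estimator is
asymptotically normal in a generalized linear model with a non-parametric
nuisance, even when the covariates are chosen adaptively. Their argument is
long, largely because the weights are inverse square roots of nearly singular
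matrices. We give a short and self-contained proof. An elementary matrix
inequality compares the estimated and ideal weights in relative terms, and two
applications of the mean value theorem then give the rate and the limit law.
The proof uses no covering argument, exponential inequality or induction on
rates, and it relaxes several hypotheses. We also recover their guarantees for
the partial linear model.
\end{abstract}

\section{Introduction}

In a sequential experiment, the treatment given at each round may depend on
all earlier outcomes. This feedback can destroy the asymptotic normality on
which the usual confidence regions rest. Lin, Khamaru and
Wainwright~\cite{LKW} studied the problem for the model
\begin{equation}\label{eq:model}
y_i=g\big(\inprod{x_i}{\theta^*}+h^*(z_i)\big)+\varepsilon_i .
\end{equation}
The inverse link $g$ is known, $\theta^*\in\R^d$ is the target, and $h^*$ is an
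unknown function of a context $z_i$. In a clinical trial, for example, $z_i$
describes a patient, $x_i=e_k$ records that treatment $k$ was given, and
$x_i=0$ stands for the control arm.

Their AdapTZ estimators fit pilot estimates on an initial part of the sample,
and solve a variance-stabilized estimating equation on the remainder. Their
main result~\cite[Theorem 3]{LKW} states that the solution is asymptotically
normal after a data-dependent normalization, although the selection
probabilities may tend to zero and need not converge. The purpose of this paper
is to prove that result by a much shorter route.

\subsection{Locating the difficulty}

The estimating equation involves a matrix $\widehat\Omega_i$, the inverse
square root of a conditional covariance computed from the pilots. The
identifiability conditions refer instead to the matrix $\Omega_i^*$ computed
from the truth, and they tolerate an error of order $n^{-1/4}$. The pilots are
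accurate only to order $o_p(n^{-1/4})$, so no diverging factor may be lost in
passing from one matrix to the other. Yet both matrices blow up when a selection
probability tends to zero.

The proof in~\cite{LKW} handles this by inverting the covariance explicitly,
expanding the matrix square root in an infinite series, and bounding two
derivatives of the result. We use the fact that the \emph{ratio}
$\widehat\Omega_i(\Omega_i^*)^{-1}$ is close to the identity, however small the
selection probabilities are. For scalars this is clear, and for matrices it
follows from Lemma~\ref{lem:matrix} below.

\subsection{Related work}

\subsubsection{Inference using adaptively collected data}

Lai and Wei~\cite{LW} proved normality of least squares under a stability
condition on the design, which Shen et al.~\cite{Shen} have weakened for scalar
targets. Without stability, one can reweight the score so that its conditional
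variance is constant; see~\cite{LvdL,Hadad,ZJM,SZ,LDR}. Leiner et
al.~\cite{Leiner} give a general theory of this kind that includes partial
linear regression. It concerns one-step estimators with i.i.d.\ contexts, and
so does not contain the theorems considered here. We know of no proof
of~\cite[Theorem 3]{LKW} other than the original one.

\subsubsection{Orthogonal scores and $Z$-estimation}

The estimators, their orthogonality property and the form of the assumptions
are those of~\cite{LKW}, which builds on~\cite{Robinson,DML}. We also
follow~\cite{LKW} in treating the first-order effect of the nuisance as a
martingale with small variance. Linearizing an estimating equation is
classical~\cite[Chapter 5]{vdV}, and so is bounding a function of one variable
by the integral of its derivative. Lemma~\ref{lem:clt} is an easy case of the
martingale central limit theorem~\cite{HH}. We include its proof, an argument
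that goes back to L\'evy.

\subsubsection{Perturbation of matrix square roots}

The series used in~\cite{LKW} is due to Del Moral and Niclas~\cite{DN}.
Relative perturbation bounds for the square root were developed by
Mathias~\cite{Mathias} and by Grubi\v{s}i\'c and
Veseli\'c~\cite[Section 5]{GV}. Lemma~\ref{lem:matrix} is a simple bound of that
type. It is proved by comparing entries in two eigenbases, a standard device
for Hilbert--Schmidt estimates such as that of Kittaneh~\cite{Kittaneh}. We
claim no novelty for the inequality itself.

\subsection{Our contributions and paper organization}

Our main contribution is a new proof of Theorem~\ref{thm:glm}, which
contains~\cite[Theorem 3]{LKW}. The original proof rests on nine auxiliary
lemmas. Its principal steps are replaced as follows.

\begin{center}\small
\begin{tabular}{p{0.2\textwidth}p{0.38\textwidth}p{0.32\textwidth}}
\hline
Task & Proof in \cite{LKW} & Present proof\\
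\hline
Comparing weights & Woodbury formula, series with Catalan coefficients,
integral formulas for two derivatives & The inequality
$|\tau-1|\le|\tau-1/\tau|$, applied entrywise\\[3pt]
Uniformity in $\theta$ & Bernstein bound and a covering of the parameter space
& One integral per coordinate\\[3pt]
Rate of convergence & Induction that improves the exponent in small steps &
One application of the mean value inequality\\
\hline
\end{tabular}
\end{center}

\noindent The new proof also gives slightly more. The probability of the control
arm need not be bounded below by a constant, $2+\gamma$ moments replace
sub-Gaussian tails, fewer derivatives are required, and a root of the estimating
equation is shown to exist.

The results of~\cite{LKW} for the partial linear model ask less of the pilots,
so they are not special cases of Theorem~\ref{thm:glm}. We recover them as
Theorems~\ref{thm:pl} and~\ref{thm:dir}, keeping the original decomposition and
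shortening the estimates. Section~\ref{sec:main} states the three theorems,
numbered as in the arXiv version of~\cite{LKW}, and Section~\ref{sec:disc}
discusses their scope. Appendix~\ref{app:proofs} proves them, and
Appendix~\ref{app:lemmas} proves the three auxiliary lemmas.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm
of a matrix. Matrix square roots are symmetric positive definite. Let $\F_i$ be
generated by the first $i$ observations, and put
$\E_i[\,\cdot\,]=\E[\,\cdot\mid z_i,\F_{i-1}]$. For $n=n_1+n_2$ and
$I_2=\{n_1+1,\dots,n\}$, set
\[
\Emp\,\xi_i=\frac1{n_2}\sum_{i\in I_2}\xi_i,\qquad
\Cond\,\xi_i=\frac1{n_2}\sum_{i\in I_2}\E[\xi_i\mid\F_{i-1}].
\]
Conditional expectations that depend on a parameter are integrals against a
fixed regular conditional law. The symbols $O(\cdot)$ and $o(\cdot)$, without
the subscript $p$, denote non-random bounds that hold almost surely and
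uniformly in $i\in I_2$.

\section{Main results}\label{sec:main}

We describe the sampling scheme, and then treat the identity link and a general
link in turn.

\subsection{Problem set-up}

The data follow model~\eqref{eq:model}, with $d$ and $\theta^*$ fixed. The
covariate takes the values $e_0:=0$ and $e_1,\dots,e_d$, with known
probabilities
\[
p_{ik}=\mathbb P(x_i=e_k\mid z_i,\F_{i-1}),\qquad k=0,\dots,d.
\]
The law of $z_i$ given $\F_{i-1}$ belongs to a family $\mathcal P$ of
distributions on a set $\mathcal Z$. The pilots $\widehat\theta$ and
$\widehat h$ are $\F_{n_1}$-measurable. The nuisance and the sampling scheme may
change with $n$, provided that the constants below do not.

We assume throughout that $n_2\ge cn$ for a constant $c>0$. The proofs
in~\cite{LKW} use the same convention, since they treat $1/n_2$ as $O(1/n)$.
We also use the following conditions on the noise and on exploration.

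\begin{description}
\item[(NOI)] For some $\gamma\in(0,1]$ and $C<\infty$,
\[
\E[\varepsilon_i\mid x_i,z_i,\F_{i-1}]=0,\qquad
\E[|\varepsilon_i|^{2+\gamma}\mid x_i,z_i,\F_{i-1}]\le C .
\]
\item[(SEL)] There are non-random $\pi_n$ with $n\pi_n\to\infty$ such that
$p_{ik}\ge\pi_n$ for all $i\in I_2$ and $k=0,\dots,d$.
\end{description}

\subsection{Guarantees for the partial linear model}

Let $g(s)=s$. Put $p_i=\E_ix_i$ and
$\Sigma_i=\E_i[(x_i-p_i)(x_i-p_i)^\top]$. The AdapTZ-PL estimator solves
\begin{equation}\label{eq:pl}
\Emp\,w_i\big\{y_i-\inprod{x_i}{\theta}-\widehat h(z_i)\big\}=0,
\qquad\text{where } w_i=\Sigma_i^{-1/2}(x_i-p_i).
\end{equation}
The pilot is only required to be consistent.

\begin{description}
\item[(NUI)] $\sup_{P\in\mathcal P}\|\widehat h-h^*\|_{L^2(P)}=o_p(1)$.
\end{description}

\begin{theorem}\label{thm:pl}
Assume (NOI), (SEL), (NUI) and
$\E[\varepsilon_i^2\mid x_i,z_i,\F_{i-1}]=\sigma^2$. With probability tending
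to one, equation~\eqref{eq:pl} has a unique solution $\widetilde\theta$, and
\[
\sqrt{n_2}\,\big(\Emp\,\Sigma_i^{1/2}\big)(\widetilde\theta-\theta^*)
\convdist\Normal(0,\sigma^2 I_d).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:pl}. In~\cite{LKW} the noise is
sub-Gaussian and $p_{ik}\ge c_0i^{-2t}$ with $0\le t<1/2$, so that one may take
$\gamma=1$ and $\pi_n=c_0n^{-2t}$.

\subsection{Fixed direction inference for the partial linear model}

Fix a unit vector $u\in\R^d$, and set $u_0=-\sum_{k=1}^du_k$. Define
\begin{equation}\label{eq:dirweights}
\kappa_i=\Big(\sum_{0\le k\le d:\ u_k\ne0}\frac{u_k^2}{p_{ik}}\Big)^{-1/2},
\qquad w_i=\frac{\kappa_iu_k}{p_{ik}}\quad\text{on the event }\{x_i=e_k\}.
\end{equation}
Since $\Sigma_i^{-1}=\operatorname{diag}(1/p_{ik})_{k\ge1}+\mathbf 1\mathbf
1^\top/p_{i0}$, these are the quantities
$\kappa_i=(u^\top\Sigma_i^{-1}u)^{-1/2}$ and
$w_i=\kappa_iu^\top\Sigma_i^{-1}(x_i-p_i)$ used in~\cite{LKW}. The estimator of
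$\inprod{u}{\theta^*}$ is the solution $\widetilde\theta_u$ of
\begin{equation}\label{eq:dir}
\Emp\,w_i\big\{y_i-\inprod{x_i}{u}\theta_u
-x_i^\top(I_d-uu^\top)\widehat\theta-\widehat h(z_i)\big\}=0 .
\end{equation}

\begin{theorem}\label{thm:dir}
Assume the conditions of Theorem~\ref{thm:pl}, with (SEL) imposed only for those
$k$ with $u_k\neq0$. If $\widehat\theta$ is consistent, then
\[
\sqrt{n_2}\,\big(\Emp\,\kappa_i\big)
\big(\widetilde\theta_u-\inprod{u}{\theta^*}\big)\convdist\Normal(0,\sigma^2).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:dir}. The factor $\sqrt{n_2}$ is
missing from the display in~\cite[Theorem 2]{LKW}, but it appears in the proof
and in the confidence interval given there.

\subsection{Generalized linear model}

We now allow a general link $g$, and a noise variance that is a known function
$v$ of the linear predictor:
\[
\E[\varepsilon_i^2\mid x_i,z_i,\F_{i-1}]
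=v\big(\inprod{x_i}{\theta^*}+h^*(z_i)\big).
\]
In the notation of~\cite{LKW}, $v=\nu^2\circ g$.

\subsubsection{Estimating the target parameter}

Given a pair $(\bar\theta,h)$, let $s_i=\inprod{x_i}{\bar\theta}+h(z_i)$ and
\[
m_i=\frac{\E_i[g'(s_i)x_i]}{\E_i[g'(s_i)]},\qquad
\Omega_i=\Big(\E_i\big[v(s_i)(x_i-m_i)(x_i-m_i)^\top\big]\Big)^{-1/2},\qquad
w_i=\Omega_i(x_i-m_i).
\]
These definitions give
\begin{equation}\label{eq:orth}
\E_i[g'(s_i)w_i]=0\qquad\text{and}\qquad \E_i[v(s_i)w_iw_i^\top]=I_d .
\end{equation}
We mark $s_i,m_i,\Omega_i,w_i$ with a hat when
$(\bar\theta,h)=(\widehat\theta,\widehat h)$, and with a star when
$(\bar\theta,h)=(\theta^*,h^*)$. The sample and ideal estimating functions are
\begin{align*}
\widehat\Phi(\theta)&=\Emp\,\widehat w_i
 \big\{y_i-g(\inprod{x_i}{\theta}+\widehat h(z_i))\big\},&
\Phi(\theta)&=\Cond\,w_i^*\big\{y_i-g(\inprod{x_i}{\theta}+h^*(z_i))\big\},
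\end{align*}
and the associated normalizing matrices are
\begin{align*}
\widehat J&=\Emp\,g'(\widehat s_i)\,\widehat w_i(x_i-\widehat m_i)^\top,&
J^*&=\Cond\,g'(s_i^*)\,w_i^*(x_i-m_i^*)^\top .
\end{align*}
We have $\Phi(\theta^*)=0$, and $\nabla\Phi(\theta^*)=-J^*$ by~\eqref{eq:orth}.
The AdapTZ-GLM estimator is a root of $\widehat\Phi$ in the parameter space
$\Theta$.

\subsubsection{Asymptotic normality}

The remaining assumptions concern regularity, the pilots and identifiability.

\begin{description}
\item[(REG)] The set $\Theta\ni\theta^*$ is open and lies in the ball
$\mathbb B=\{\|\theta\|\le M_\theta\}$, and $|h^*|\le M_h$ on $\mathcal Z$. The
link is $C^2$, with $g'$ and $g''$ bounded. On $[-R,R]$, where
$R=M_\theta+M_h$, the function $v$ is Lipschitz, and both $v$ and $|g'|$ are
bounded below by a positive constant.
\item[(NUI$'$)] $\|\widehat\theta-\theta^*\|
+\sup_{z\in\mathcal Z}|\widehat h(z)-h^*(z)|=o_p(n^{-1/4})$.
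\item[(IDE)] There is $c_\phi>0$ such that, almost surely, for all
$\theta\in\Theta$,
\[
\|\Phi(\theta)\|\ge c_\phi\min\big\{\|J^*(\theta-\theta^*)\|,\ n^{-1/4}\big\}.
\]
\item[(EIG)] The least singular value of $J^*$ satisfies
$n^{1/4}\sigma_{\min}(J^*)\to\infty$ in probability.
\end{description}

\begin{theorem}\label{thm:glm}
Assume (NOI), (SEL), (REG), (NUI$'$), (IDE) and (EIG). With probability tending
to one, $\widehat\Phi$ has a root in $\Theta$. Every estimator
$\widetilde\theta\in\Theta$ that is a root with probability tending to one
satisfies
\[
\sqrt{n_2}\,\widehat J\,(\widetilde\theta-\theta^*)\convdist\Normal(0,I_d).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:glm}.

\paragraph{Comparison with the original hypotheses.}
The estimator, the limit statement, (NUI$'$) and (IDE) are those
of~\cite[Theorem 3]{LKW}, whose proof also takes the root in $\Theta$. The other
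hypotheses there involve exponents $t\in[0,1/4]$ and $\delta>0$, and they imply
ours as follows.
\begin{itemize}
\item Conditionally sub-Gaussian noise satisfies (NOI).
\item The bounds $p_{ik}\ge c_0i^{-2(t-\delta)}$ for $k\ge1$ and
$p_{i0}\ge\tilde c_0$ give (SEL) with $\pi_n=\min\{c_0,\tilde c_0\}\,n^{-1/2}$.
\item The bound $\sigma_{\min}(J^*)\ge m_\phi n^{\delta-t}$, assumed with
probability tending to one, gives (EIG).
\item Their standard GLM assumptions give (REG). As in their proofs, the bounds
on $\nu^2$ are understood to hold at the points $g(s)$, $|s|\le R$, where
$\nu^2$ is evaluated. We do not use the third derivative of $g$ or any derivative
of $\nu^2$.
\end{itemize}

\section{Discussion}\label{sec:disc}

In the proof of Theorem~\ref{thm:glm}, the size of the selection probabilities
is used only in the central limit theorem. The comparison of weights needs them
merely to be positive. Every further demand on exploration is made through
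(IDE) and (EIG), and it would be useful to have simple sufficient conditions for
these two assumptions.

We have not treated~\cite[Theorem 4]{LKW}, a fixed direction variant for general
links, because as stated in the arXiv version it needs an additional
hypothesis. Its weight
$w_i=u^\top\widehat\Omega_i^2(x_i-\widehat m_i)/\|\widehat\Omega_iu\|$ need not
cancel the pilot error in directions orthogonal to $u$. For example, take $d=2$,
$g(s)=s$, $\widehat h=h^*=0$, $p_{ik}=1/3$, $\theta^*=u=e_1$,
$\widehat\theta=\theta^*+n^{-1/3}e_2$, and Gaussian noise with $v(s)=1+s^2$. The
stated hypotheses hold with $t=\delta=1/4$, and
\[
(\Omega_i^*)^{-2}=\frac1{27}\begin{pmatrix}10&-5\\-5&7\end{pmatrix},\qquad
\Sigma_i=\frac1{27}\begin{pmatrix}6&-3\\-3&6\end{pmatrix},\qquad
u^\top(\Omega_i^*)^2\Sigma_i=\big(\tfrac35,\tfrac15\big).
\]
Thus $\Emp\,w_ix_i^\top$ converges to a positive multiple of $(3,1)$. The
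estimating equation is~\eqref{eq:dir} with this weight, and it gives
$n^{1/3}(\widetilde\theta_u-1)\to-1/3$ in probability. The normalized error
therefore diverges. This issue does not affect
Theorems~\ref{thm:pl}--\ref{thm:glm}.

\appendix

\section{Proofs of the theorems}\label{app:proofs}

All three proofs use the following observations.

\paragraph{Martingale averages.}
Let $\xi_i$ be $\F_i$-measurable vectors or matrices with
$\E[\xi_i\mid\F_{i-1}]=0$, which holds in particular if $\E_i\xi_i=0$. Such
terms are orthogonal in $L^2$, so
\begin{equation}\label{eq:L2}
\E\|\Emp\,\xi_i\|^2\le n_2^{-1}\max_{i\in I_2}\E\|\xi_i\|^2 .
\end{equation}
When applying this bound, we use the fact that subtracting a conditional mean
does not increase a second moment.

\paragraph{Non-random bounds on the pilots.}
Let $r_n$ be the error in (NUI) for Theorem~\ref{thm:pl}, that error plus
$\|\widehat\theta-\theta^*\|$ for Theorem~\ref{thm:dir}, and the error in
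(NUI$'$) for Theorem~\ref{thm:glm}. There are non-random $\rho_n\to0$ with
$\mathbb P(r_n>\rho_n)\to0$, and in the last case we can take
$\rho_n=o(n^{-1/4})$. On the $\F_{n_1}$-measurable event $\{r_n>\rho_n\}$,
replace the pilots by $(\theta^*,h^*)$ and leave the data unchanged. This
alters the estimating equations and normalizations with probability $o(1)$.
Hence we may assume that $r_n\le\rho_n$ always.

\subsection{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

Put $b_i=\widehat h(z_i)-h^*(z_i)$, $A=\Emp\,w_ix_i^\top$ and
$K=\Emp\,\Sigma_i^{1/2}$. Equation~\eqref{eq:pl} reads
\begin{equation}\label{eq:linear}
A(\widetilde\theta-\theta^*)=S,\qquad\text{where }
S=\Emp\,w_i\varepsilon_i-\Emp\,w_ib_i .
\end{equation}
We have $\E_iw_i=0$, $\E_iw_iw_i^\top=I_d$ and
$\E_iw_ix_i^\top=\Sigma_i^{1/2}$. In particular, $\E_i[w_ib_i]=0$ and
$\E\|w_ib_i\|^2=d\,\E b_i^2\le d\rho_n^2$. The bound~\eqref{eq:L2} gives
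\[
\Emp\,w_ib_i=o_p(n^{-1/2})\qquad\text{and}\qquad A-K=O_p(n^{-1/2}).
\]
By Lemma~\ref{lem:clt}, it follows that
$\sqrt{n_2}\,S\convdist\Normal(0,\sigma^2I_d)$.

Given a unit vector $a$, let $\mu=\inprod{a}{p_i}$ and choose $k$ with
$a_k^2\ge1/d$. Keeping only the arms $k$ and $0$ yields
\[
a^\top\Sigma_ia=\E_i(\inprod{a}{x_i}-\mu)^2
\ge\pi_n\{(a_k-\mu)^2+\mu^2\}\ge\pi_n/(2d).
\]
Thus $K\succeq\sqrt{\pi_n/(2d)}\,I_d$, and
$AK^{-1}=I_d+O_p((n\pi_n)^{-1/2})=I_d+o_p(1)$. With probability tending to one,
$A$ is invertible and $K(\widetilde\theta-\theta^*)=(AK^{-1})^{-1}S$. Slutsky's
theorem finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:dir}}\label{app:dir}

Definition~\eqref{eq:dirweights}, together with $\sum_{k=0}^du_k=0$ and
$\sum_{k=0}^du_k^2\le d+1$, gives
\[
\E_iw_i=0,\quad\E_iw_i^2=1,\quad\E_iw_ix_i=\kappa_iu,\quad
w_i^2\le1/\pi_n,\quad\kappa_i^2\ge\pi_n/(d+1).
\]
Let $A=\Emp\,w_i\inprod{x_i}{u}$, $K=\Emp\,\kappa_i$ and
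$b_i=\widehat h(z_i)-h^*(z_i)+x_i^\top(I_d-uu^\top)(\widehat\theta-\theta^*)$.
Then~\eqref{eq:dir} reads $A(\widetilde\theta_u-\inprod{u}{\theta^*})=S$, with
$S$ as in~\eqref{eq:linear}. Again $\E_i[w_ib_i]=0$ and
$\E(w_ib_i)^2=O(\rho_n^2)$, so~\eqref{eq:L2} and Lemma~\ref{lem:clt} give
$\sqrt{n_2}\,S\convdist\Normal(0,\sigma^2)$. The bound~\eqref{eq:L2} also gives
$A/K=1+O_p((n\pi_n)^{-1/2})$, and Slutsky's theorem applies. \qed

\subsection{Proof of Theorem~\ref{thm:glm}}\label{app:glm}

Since $\Theta$ is open, $|s_i^*|\le\|\theta^*\|+M_h<R$. Also
$|\widehat s_i-s_i^*|\le\rho_n$, so for large $n$ both predictors lie in
$[-R,R]$. On that interval $g'$ has constant sign, which gives
$\|\widehat m_i\|\le1$. The matrices $\widehat\Omega_i$ and $\Omega_i^*$ exist
because every arm has positive probability and no hyperplane contains
$e_0,\dots,e_d$. Taking the trace in~\eqref{eq:orth} shows that
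\begin{equation}\label{eq:moment}
\E_i\|\widehat w_i\|^2=O(1)\qquad\text{and}\qquad\E_i\|w_i^*\|^2=O(1).
\end{equation}
Differentiating, with~\eqref{eq:moment} supplying the domination, we obtain
\begin{equation}\label{eq:grad}
\nabla\widehat\Phi(\theta)
=-\Emp\,g'(\inprod{x_i}{\theta}+\widehat h(z_i))\,\widehat w_ix_i^\top,\qquad
\nabla\Phi(\theta)=-\Cond\,g'(\inprod{x_i}{\theta}+h^*(z_i))\,w_i^*x_i^\top .
\end{equation}
In particular, $\nabla\widehat\Phi$ is Lipschitz with constant
$\|g''\|_\infty\,\Emp\|\widehat w_i\|=O_p(1)$.

\subsubsection{Main argument}

We deduce the theorem from two claims, which are proved afterwards:
\begin{subequations}
\begin{gather}
\sqrt{n_2}\,\widehat\Phi(\theta^*)\convdist\Normal(0,I_d),\label{eq:claimA}\\
\zeta_n:=\sup_{\theta\in\mathbb B}
\|\nabla\widehat\Phi(\theta)-\nabla\Phi(\theta)\|=o_p(n^{-1/4}).
\label{eq:claimB}
\end{gather}
\end{subequations}

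\paragraph{Rate.}
Let $\Delta=\widetilde\theta-\theta^*$, and work on the event
$\widehat\Phi(\widetilde\theta)=0$. Apply the mean value inequality to
$\widehat\Phi-\Phi$ on the segment from $\theta^*$ to $\widetilde\theta$, which
lies in $\mathbb B$. As $\Phi(\theta^*)=0$, we get
\[
\|\Phi(\widetilde\theta)\|\le\|\widehat\Phi(\theta^*)\|+\zeta_n\|\Delta\| .
\]
The right side is $o_p(n^{-1/4})$, because $\|\Delta\|\le2M_\theta$. With
probability tending to one, the minimum in (IDE) at $\widetilde\theta$ is
therefore attained by its first term. In that case
\[
n^{1/4}\big\{c_\phi\sigma_{\min}(J^*)-\zeta_n\big\}\cdot n^{1/4}\|\Delta\|
\le\sqrt n\,\|\widehat\Phi(\theta^*)\|=O_p(1).
\]
The first factor tends to infinity by (EIG) and~\eqref{eq:claimB}. Hence
$\|\Delta\|=o_p(n^{-1/4})$.

\paragraph{Limit law.}
By~\eqref{eq:orth}, \eqref{eq:L2} and~\eqref{eq:moment},
\[
\nabla\widehat\Phi(\widehat\theta)+\widehat J
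=-\Emp\,g'(\widehat s_i)\,\widehat w_i\widehat m_i^\top=O_p(n^{-1/2}).
\]
Every point of the segment is within $\|\Delta\|+\rho_n=o_p(n^{-1/4})$ of
$\widehat\theta$. The Lipschitz bound thus gives
$\nabla\widehat\Phi=-\widehat J+o_p(n^{-1/4})$ uniformly on the segment.
Integrating along it yields
\[
0=\widehat\Phi(\widetilde\theta)
=\widehat\Phi(\theta^*)-\widehat J\Delta+o_p(n^{-1/2}),
\]
and the limit law follows from~\eqref{eq:claimA}.

\paragraph{Existence of a root.}
Let $U$ be the closed ball of radius $n^{-1/4}$ about $\theta^*$, which lies in
$\Theta$ for large $n$. By~\eqref{eq:claimB} at $\theta^*$ and the Lipschitz
bound, $\sup_U\|\nabla\widehat\Phi+J^*\|=O_p(n^{-1/4})$. Since
$\|(J^*)^{-1}\|=o_p(n^{1/4})$, the map
$\theta\mapsto\theta+(J^*)^{-1}\widehat\Phi(\theta)$ has Lipschitz constant
$o_p(1)$ on $U$, and it moves $\theta^*$ by $o_p(n^{-1/4})$. With probability
tending to one it is a contraction of $U$ into itself, and its fixed point is a
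root.

\subsubsection{Proof of claim~\eqref{eq:claimA}}

Let $b_i=\widehat h(z_i)-h^*(z_i)$. Since $|b_i|\le\rho_n$,
$|\widehat s_i-s_i^*|\le\rho_n$ and $g''$ is bounded, we have
$g(s_i^*+b_i)-g(s_i^*)=g'(\widehat s_i)b_i+O(\rho_n^2)$. Therefore
\[
\widehat\Phi(\theta^*)=\Emp\,\widehat w_i\varepsilon_i
-\Emp\,g'(\widehat s_i)\widehat w_ib_i+O_p(\rho_n^2).
\]
The last term is $o_p(n^{-1/2})$. The summands of the middle term have
$\E_i$-mean zero by~\eqref{eq:orth}, so that term is $O_p(\rho_nn^{-1/2})$
by~\eqref{eq:L2}. Finally, \eqref{eq:orth}, \eqref{eq:moment} and the Lipschitz
property of $v$ give
\[
\E_i[\varepsilon_i^2\widehat w_i\widehat w_i^\top]
=\E_i[v(s_i^*)\widehat w_i\widehat w_i^\top]=I_d+O(\rho_n).
\]
Lemma~\ref{lem:clt} applies to the first term and proves the claim.

\subsubsection{Proof of claim~\eqref{eq:claimB}}

In the formula~\eqref{eq:grad} for $\nabla\widehat\Phi$, replace
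$(\widehat w_i,\widehat h)$ by $(w_i^*,h^*)$. Uniformly in $\theta$, the change
is at most
\[
\|g'\|_\infty\,\Emp\|\widehat w_i-w_i^*\|
+\rho_n\|g''\|_\infty\,\Emp\|w_i^*\|=O_p(\rho_n),
\]
by Lemma~\ref{lem:weights} and~\eqref{eq:moment}. Up to sign, the remaining
difference is
$(\Emp-\Cond)\,g'(\inprod{x_i}{\theta}+h^*(z_i))\,w_i^*x_i^\top$. Its $k$th
column depends on $\theta$ only through $\theta_k$, because $x_{ik}\ne0$ forces
$x_i=e_k$. That column is $D_k(\theta_k)$, where
\[
D_k(\tau)=(\Emp-\Cond)\,g'(\tau+h^*(z_i))\,w_i^*x_{ik}.
\]
The function $D_k$ is $C^1$, and $D_k'$ is given by the same formula with $g''$
in place of $g'$. For each fixed $\tau$, the bounds~\eqref{eq:L2}
and~\eqref{eq:moment} apply to $D_k(\tau)$ and $D_k'(\tau)$, with constants that
do not depend on $\tau$. Consequently,
\[
\E\sup_{|\tau|\le M_\theta}\|D_k(\tau)\|
\le\E\|D_k(0)\|+\int_{-M_\theta}^{M_\theta}\E\|D_k'(\tau)\|\,d\tau=O(n^{-1/2}).
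\]
Thus $\zeta_n=O_p(\rho_n+n^{-1/2})=o_p(n^{-1/4})$. \qed

\section{Auxiliary lemmas}\label{app:lemmas}

\subsection{A central limit theorem}

\begin{lemma}\label{lem:clt}
Assume (NOI). Let $w_i$ be vectors of fixed dimension, determined by
$(x_i,z_i,\F_{i-1})$, such that for a fixed positive semidefinite matrix $\Gamma$,
\[
\E_i\|w_i\|^2=O(1),\qquad\E_i[\varepsilon_i^2w_iw_i^\top]=\Gamma+o(1),\qquad
\|w_i\|^2=o(n).
\]
Then $\sqrt{n_2}\,\Emp\,w_i\varepsilon_i\convdist\Normal(0,\Gamma)$. Under
(SEL), the third condition follows from the first.
\end{lemma}

\begin{proof}
Under (SEL), each value of $x_i$ has conditional probability at least $\pi_n$,
so $\|w_i\|^2\le\E_i\|w_i\|^2/\pi_n=o(n)$. This proves the last assertion.

Fix a vector $\lambda$, and put
$X_i=\inprod{\lambda}{w_i}\varepsilon_i/\sqrt{n_2}$. The hypotheses give
\[
\E_iX_i=0,\qquad\E_iX_i^2=\lambda^\top\Gamma\lambda/n_2+o(1/n),\qquad
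\E_i|X_i|^{2+\gamma}=o(1/n).
\]
Write $\iota=\sqrt{-1}$. Since
$|e^{\iota x}-1-\iota x+x^2/2|\le\min\{x^2,|x|^3\}\le|x|^{2+\gamma}$, we have
$\E_ie^{\iota X_i}=a_n+o(1/n)$, where
$a_n=1-\lambda^\top\Gamma\lambda/(2n_2)$ lies in $[0,1]$ for large $n$. The
numbers $\psi_j=\E\exp(\iota\sum_{n_1<i\le j}X_i)$ therefore satisfy
$\psi_j=a_n\psi_{j-1}+o(1/n)$ uniformly in $j$. Hence
$\psi_n=a_n^{n_2}+o(1)\to e^{-\lambda^\top\Gamma\lambda/2}$, which is the
characteristic function of $\Normal(0,\Gamma)$.
\end{proof}

\subsection{Comparison of the weights}

\begin{lemma}\label{lem:matrix}
If $A$ and $B$ are symmetric positive definite, then
$\|AB^{-1}-I_d\|\le\|AB^{-1}-A^{-1}B\|$.
\end{lemma}

\begin{proof}
Take orthonormal eigenbases with $Aa_j=\alpha_ja_j$ and $Bb_k=\beta_kb_k$, and
let $\tau=\alpha_j/\beta_k>0$. Then
\[
a_j^\top(AB^{-1}-I_d)b_k=(\tau-1)\,a_j^\top b_k,\qquad
a_j^\top(AB^{-1}-A^{-1}B)b_k=(\tau-1/\tau)\,a_j^\top b_k .
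\]
Now $|\tau-1/\tau|=(1+1/\tau)|\tau-1|\ge|\tau-1|$. Square and sum over $j$ and
$k$.
\end{proof}

\begin{lemma}\label{lem:weights}
In the setting of Appendix~\ref{app:glm}, we have
$\E_i\|\widehat w_i-w_i^*\|=O(\rho_n)$.
\end{lemma}

\begin{proof}
Let $q=\Omega_i^*(\widehat m_i-m_i^*)$ and
$T=\widehat\Omega_i(\Omega_i^*)^{-1}$. Both are determined by $(z_i,\F_{i-1})$,
and
\[
\Omega_i^*(x_i-\widehat m_i)=w_i^*-q,\qquad\widehat w_i=T(w_i^*-q).
\]
In view of~\eqref{eq:moment}, it suffices to show that $q$ and $T-I_d$ are
$O(\rho_n)$. The definition of $\widehat m_i$ and the first identity
in~\eqref{eq:orth} give
\[
q=\frac{\E_i[g'(\widehat s_i)w_i^*]}{\E_i[g'(\widehat s_i)]}
=\frac{\E_i[\{g'(\widehat s_i)-g'(s_i^*)\}w_i^*]}{\E_i[g'(\widehat s_i)]}
=O(\rho_n).
\]
Since $v(\widehat s_i)=v(s_i^*)+O(\rho_n)$, the second identity
in~\eqref{eq:orth} now gives
\[
Q:=\Omega_i^*\widehat\Omega_i^{-2}\Omega_i^*
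=\E_i\big[v(\widehat s_i)(w_i^*-q)(w_i^*-q)^\top\big]=I_d+O(\rho_n).
\]
We have $T^\top T=Q^{-1}$, so $T=O(1)$. We also have
$TQ=\widehat\Omega_i^{-1}\Omega_i^*$. Lemma~\ref{lem:matrix} with
$A=\widehat\Omega_i$ and $B=\Omega_i^*$ then yields
$\|T-I_d\|\le\|T(I_d-Q)\|=O(\rho_n)$.
\end{proof}

\end{document}
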